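# Stabilization of the "accelerated perceptron": a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-learning mode of the accelerated perceptron is considered. A short proof is given of Zuev's theorem that its decision functions stabilize at a stable function with probability 1. The proof applies to independent, identically distributed inputs from a finite set of nonzero vectors, decisions being compared on the inputs of positive probability. The initial weights and the resolution of ties are arbitrary. Only one inequality and two standard properties of random walks are used. The accompanying theorems on committees of independent classifiers are also proved, two of them with necessary corrections.

## 1. Introduction

A linear decision rule with weight vector $W$ assigns an input $Y$ to one of two classes according to the sign of the scalar product $(W,Y)$. Rosenblatt's perceptron [10] changes $W$ only after an error, and so it needs a teacher. The *accelerated perceptron* of Zuev and Ivanov [14–16] changes $W$ after every input. Following Pierce [8], it can therefore use its own decision in place of the teacher's.

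The main result about this algorithm is Theorem 2 of Zuev's paper [13]. It says that in weighted voting the self-learning rule almost surely stops changing, and that the final rule is *stable*: its own mean correction is a weight vector for it. We give an elementary proof. The idea is to look at the rules that are used infinitely often and to choose one whose mean correction is shortest.

The paper [13] states its four theorems without proofs, and we keep their numbering. The full texts of [14–16] were not available to us, so we make no line-by-line comparison with them and use none of their results.

## 2. Obstacles to the general approach

The normalized weights $W_k/k$ perform stochastic subgradient descent on the function $\frac12|x|^2-\mathbb E|(x,Y)|$. It is natural to appeal to the general theory of such methods, but there are three obstacles:

1. convergence theorems such as [3] lead to the set of critical points, and this set includes points on the hyperplanes $(x,y)=0$, near which the decision on $y$ could change forever;
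2. the results on avoiding bad critical points in [1, 11] assume weak convexity or a density-like condition on the noise, whereas our function has downward kinks and our noise is discrete;
3. with bounded noise, such avoidance can actually fail for other objective functions [7].

Our proof needs neither a limiting differential equation nor an analysis of critical points.

Its ingredients have precedents. The closest idea known to us is that the speed of the gradient flow of a convex piecewise linear function changes strictly monotonically from switch to switch; see Sharifnassab, Tsitsiklis and Golestani [12, Lemma 2]. Our choice of the shortest correction is a counterpart of this fact for a noisy trajectory. The summation in Step 1 below is the cyclic monotonicity of subgradients [9, Section 24], and Step 2 adapts Chow's argument that a threshold function is determined by its first moments [2]. Giving each rule its own sequence of inputs is a standard probabilistic device.

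## 3. The self-learning algorithm

Let $Y,Y_0,Y_1,\dots$ be independent, identically distributed vectors with values in a finite set $S\subset\mathbb R^n\setminus\{0\}$. Every $y\in S$ is assumed to have probability $\Pr(y)>0$. Starting from any $W_0\in\mathbb R^n$, the algorithm in self-learning mode sets

$$W_{k+1}=W_k+f_k(Y_k)Y_k .$$

Here $f_k:S\to\{-1,1\}$ is the current decision function, so that $f_k(y)=\operatorname{sgn}(W_k,y)$ whenever $(W_k,y)\ne0$. At ties, the values of $f_k$ may be chosen in any way on the basis of the past and of independent coin tosses. The convention $\operatorname{sgn}0=0$ is treated in Remark 1.

In learning mode the true class $z_k\in\{-1,1\}$ is supplied, and $W_{k+1}=W_k+z_kY_k$.

## 4. The committee model

In the model of [13], $Y$ lists the votes of $n$ classifiers. We write $Y=z\xi$, where the class $z$ is uniform on $\{-1,1\}$, and $\xi_i=1$ or $-1$ according as the $i$-th classifier is right or wrong. The variables $z,\xi_1,\dots,\xi_n$ are independent, and $\Pr\{\xi_i=1\}=p_i\ge\frac12$. Unless stated otherwise, $p_i<1$, so that $S$ is the whole cube $\{-1,1\}^n$. The *baricentric vector* is

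$$W^\beta=\mathbb E\,\xi=(b_1,\dots,b_n),\qquad b_i=2p_i-1 .$$

Theorems 1, 3 and 4 concern this model. Theorem 2 holds in the general setting of Section 3.

## 5. Stabilization of the decision function

**Theorem 1.** *In learning mode, with probability 1, $f_k(y)=\operatorname{sgn}(W^\beta,y)$ for all large $k$ and all $y$ with $(W^\beta,y)\neq0$.*

*Proof.* By the strong law of large numbers, $W_k/k\to W^\beta$. ∎

The restriction on $y$, omitted in [13], is needed. For $n=2$, $p_1=p_2$ and $y=(1,-1)$, the product $(W_k,y)$ is a symmetric random walk and changes sign infinitely often.

Self-learning is described by two notions from [13].

**Definition 1.** *The moment of $f:S\to\{-1,1\}$ is the vector $M(f)=\sum_{y\in S}\Pr(y)f(y)\,y$.*

**Definition 2.** *The function $f$ is stable if $f(y)=\operatorname{sgn}(M(f),y)$, that is, $f(y)(M(f),y)>0$, for all $y\in S$.*

**Theorem 2.** *In self-learning mode, with probability 1 there is a stable function $f$ such that $f_k=f$ for all large $k$. Moreover, $W_k/k\to M(f)$.*

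*Proof.* Put $M_k=M(f_k)$. For every $g:S\to\{-1,1\}$,

$$(M(g),W_k)=\sum_y\Pr(y)\,g(y)(W_k,y)\le\sum_y\Pr(y)\,|(W_k,y)|=(M_k,W_k).\tag{1}$$

Equality holds only if $g(y)(W_k,y)=|(W_k,y)|$ for all $y\in S$.

Give each of the finitely many functions $g$ its own sequence $Y^g_1,Y^g_2,\dots$ of independent copies of $Y$. Let $Y_k$ be the first unused term in the sequence of $f_k$. This term is independent of the past and distributed as $Y$, so the law of the process is unchanged. The corrections made under $g$ are now the successive steps of an ordinary random walk

$$Z^g_m=\sum_{j=1}^m g(Y^g_j)\,Y^g_j .$$

With probability 1, the following hold for all $g$ and all $y\in S$:

* **(a)** $Z^g_m/m\to M(g)$, and $Y_k=y$ for infinitely many $k$;
* **(b)** if $g(y)(M(g),y)\le0$, then the sequence $g(y)(Z^g_m,y)$ is unbounded below.

Property (a) is the strong law. Property (b) holds because a random walk on the line whose steps are bounded, have mean at most 0 and are not identically zero is almost surely unbounded below [4, Section XII.2]. Here the step is $|y|^2>0$ when $Y^g_j=y$. Fix an outcome satisfying (a) and (b). The rest of the proof is deterministic.

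Call $g$ *recurrent* if $f_k=g$ for infinitely many $k$. **Choose a recurrent $f$ with the smallest $|M(f)|$**, and put $M=M(f)$.

*Step 1: every recurrent function has moment $M$.* Let $D_k=(M_k-M,W_k)$. By (1) at time $k+1$,

$$D_{k+1}\ge(M_k-M,W_{k+1})=D_k+(M_k-M,\,W_{k+1}-W_k).$$

Sum these inequalities and group the terms by the function used. If $N_g(k)$ is the number of $j<k$ with $f_j=g$, we obtain

$$D_k\ge D_0+\sum_g\bigl(M(g)-M,\;Z^g_{N_g(k)}\bigr).\tag{2}$$

The term of $g$ is bounded if $g$ is not recurrent, and it is zero if $M(g)=M$. For any other $g$ it tends to $+\infty$ by (a), since the choice of $f$ gives

$$2\bigl(M(g)-M,\,M(g)\bigr)=|M(g)|^2-|M|^2+|M(g)-M|^2>0 .$$

But $D_k=0$ whenever $f_k=f$, which happens infinitely often. So there is no such $g$.

*Step 2: $f$ is the only recurrent function.* For all large $k$ the function $f_k$ is recurrent, and hence $M_k=M$. Thus every recurrent $g$ gives equality in (1):

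$$g(y)(W_k,y)=|(W_k,y)|\qquad\text{for all }y\in S\text{ and all large }k.\tag{3}$$

For each $y$, the product $(W_k,y)$ is nonzero infinitely often, because it changes by $\pm|y|^2$ whenever $Y_k=y$. So (3) determines $g(y)$, and $g=f$.

*Step 3: $f$ is stable.* We now have $f_k=f$ for all large $k$, so from some time on $W_k$ follows a translate of the walk $Z^f$. By (3), the sequence $f(y)(Z^f_m,y)$ is bounded below for each $y\in S$. Hence (b) gives $f(y)(M,y)>0$. Finally, (a) gives $W_k/k\to M$. ∎

**Remark 1.** Suppose that the algorithm abstains at ties, so that $\operatorname{sgn}0=0$ and functions take values in $\{-1,0,1\}$. Step 1 and formula (3) are unchanged. By (3), two recurrent functions agree wherever either is nonzero, so they coincide. Step 3 applies to every $y$ with $f(y)\ne0$. If $f(y)=0$, then $(W_k,y)=0$ for all large $k$, and so $(M,y)=0$. Again $f(y)=\operatorname{sgn}(M(f),y)$ on $S$.

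**Remark 2.** Theorem 2 also covers committees in which some $p_i=1$. Then $S$ may be smaller than the cube, and stabilization can fail outside $S$. For example, take $(p_1,p_2,p_3)=(1,1,\frac12)$ and $W_0=(1,1,1)$. Every decision is correct, the first two weights remain equal, and the third performs a symmetric random walk. The decision on the impossible input $(1,-1,1)$ therefore changes infinitely often.

## 6. The limit function in committee decision

The proof of the main theorem is complete. We add proofs of the two statements of [13] that describe the limit. Both use the following observation. If $\varphi$ is nondecreasing on the cube, then conditioning on the coordinates other than $\xi_i$ shows that

$$\mathbb E[\varphi(\xi)\xi_i]-b_i\,\mathbb E\varphi(\xi)=\mathbb E[\varphi(\xi)(\xi_i-b_i)]\ge0 .\tag{4}$$

**Theorem 3.** *Let $p_i\ge\frac12+c$ for all $i$, where $c>0$. Let $f$ be a stable function whose moment has nonnegative coordinates, and let $p=\Pr\{f(Y)=z\}$. Then*

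$$1-p\le e^{-8nc^4},\qquad |M(f)-(2p-1)W^\beta|\le4\sqrt n\,e^{-8nc^4}.$$

This implies the bound $4\sqrt n\,e^{-2nc^4}$ stated in [13].

*Proof.* Write $M=M(f)=(m_1,\dots,m_n)$. The function $f$ is odd and nondecreasing, so $M=\mathbb E[f(\xi)\xi]$ and $\mathbb Ef(\xi)=2p-1$. By (4),

$$0\le m_i-(2p-1)b_i=\mathbb E[(f(\xi)-1)(\xi_i-b_i)]\le4(1-p).\tag{5}$$

It therefore suffices to bound $1-p$.

We first show that $1-p\le r$, where $r=\frac12-c$. Let $\mathcal F$ be the family of sets $A$ such that $f$ errs when exactly the classifiers in $A$ err. This family is closed upwards and never contains a set together with its complement, so any two of its members intersect. Raising every classifier's error probability to $r$ can only increase the probability of $\mathcal F$.

That probability is then at most $r$, by the biased Erdős–Ko–Rado inequality. We recall its proof by Katona's circle method [5]. Put $n$ independent uniform points on a circle of length 1, and let $A_t$ be the set of indices of the points in the arc $[t,t+r)$. Each index lies in $A_t$ independently with probability $r$. Any two elements of $T=\{t:A_t\in\mathcal F\}$ are at distance less than $r$. Thus, if $t_0\in T$, then $T\subset(t_0-r,t_0+r)$, and $T$ contains at most one point of each pair $t,\,t+r$. So $T$ has length at most $r$, and taking expectations proves the claim.

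Now $2p-1\ge2c$ and $b_i\ge2c$, so (5) gives $m_i\ge4c^2$. Put $s=\sum m_i\ge4nc^2$. Then $(M,W^\beta)\ge2cs$, and $|M|^2\le s$ because $0\le m_i\le1$. By stability and Hoeffding's inequality [6],

$$1-p=\Pr\{(M,\xi)<0\}\le\exp\Bigl(-\frac{(M,W^\beta)^2}{2|M|^2}\Bigr)\le e^{-2c^2s}\le e^{-8nc^4}.\qquad∎$$

Theorem 4 is printed in [13] with "probability 1" and with a condition on $|W_0|$. It has to be read with probability $1-\varepsilon$ and a condition on the smallest weight. Indeed, for $n=2$ a long run of inputs $(1,-1)$ makes a weight negative from any start. From $(L,\frac12)$ with $L\ge1$, one such input suffices, however large $L$ is.

**Theorem 4.** *Let $p_i>\frac12$ for all $i$. For every $\varepsilon>0$ there is $c(\varepsilon)>0$, depending also on $p_1,\dots,p_n$, with the following property. If all coordinates of $W_0$ exceed $c(\varepsilon)$, then in self-learning mode all $W_k$ lie in the open positive orthant with probability at least $1-\varepsilon$.*

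*Proof.* Suppose that $W_k$ lies in this orthant. Then $f_k$ is nondecreasing, however ties are resolved. The function $\varphi(x)=\frac12(f_k(x)-f_k(-x))$ is odd and nondecreasing, $\varphi(1,\dots,1)=1$, and $M_k=\mathbb E[\varphi(\xi)\xi]$.

Couple $\xi$, independently in each coordinate, with a uniform point $U\le\xi$ of the cube. The event that $U=(-1,\dots,-1)$ and $\xi=(1,\dots,1)$ has probability $\alpha=\prod_i(p_i-\frac12)$. Hence

$$\mathbb E\varphi(\xi)=\mathbb E[\varphi(\xi)-\varphi(U)]\ge2\alpha .$$

By (4), every coordinate of $M_k$ is at least $\delta=2\alpha\min_ib_i\in(0,1)$.

Each weight $w_{k,i}$ thus moves by $\pm1$, and it moves upwards with conditional probability at least $(1+\delta)/2$. Put $\rho=(1-\delta)/(1+\delta)$. The sum $\sum_i\rho^{w_{k,i}}$, stopped at the first exit from the orthant, is a nonnegative supermartingale, and it is at least 1 at the exit. The probability of an exit is therefore at most $n\rho^{c(\varepsilon)}$. This is at most $\varepsilon$ when $c(\varepsilon)$ is large enough. ∎

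Taken together, the last three theorems describe self-learning that starts from the majority vote $W_0=(L,\dots,L)$, when all $p_i\ge\frac12+c$ and $L>c(\varepsilon)$. With probability at least $1-\varepsilon$ the committee settles on a stable function whose error probability is at most $e^{-8nc^4}$. The limit of $W_k/k$ then lies within $4\sqrt n\,e^{-8nc^4}$ of a positive multiple of the baricentric vector.
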